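# An Exponential Lower Bound for Decentralized Linearized Bregman

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how slow the decentralized linearized Bregman algorithm of Yuan, Ling, Yin and Ribeiro can be on well-posed sparse recovery problems. In these problems the sensing matrix has the restricted isometry property, each of the $n$ local blocks has norm $O(n^{-1/2})$, and the nonzero entries of the signal are comparable to the smoothing parameter $\alpha$. Let $h$ be a fixed stepsize with $\alpha h$ at most a small constant, let $1-\beta$ be the spectral gap, and put $\chi=\alpha h/(1-\beta)$. On ring networks with large $\chi$, we construct instances on which no agent finds any entry of the support for $e^{\Omega(\sqrt\chi)}/(\alpha h)$ iterations. On the same instances, stopping at the noise level can amplify the noise by $e^{\Omega(\sqrt\chi)}$. We prove upper bounds with exponent $O(\sqrt\chi)$ on every network, using a suitable stopping rule in the noisy case. For a cycle with uniform weights and constant $\alpha h$, the worst-case cost of halving the initial error is therefore $e^{\Theta(n)}$ iterations, against $O(1)$ for the centralized algorithm.**

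***Index Terms*—Basis pursuit, linearized Bregman, decentralized computation, lower bound, early stopping**

## I. Introduction

Suppose that $n$ networked agents observe an $s$-sparse vector $x^o\in\mathbb R^p$. Agent $i$ knows a matrix $A_i$ and a possibly noisy copy $b_i$ of $A_ix^o$. With $A=[A_1;\dots;A_n]$ and $b=[b_1;\dots;b_n]$, the agents estimate $x^o$ through the augmented basis pursuit model

$$\min_x\ \|x\|_1+\tfrac1{2\alpha}\|x\|^2\quad\text{s.t.}\quad Ax=b. \tag{1}$$

Without noise, (1) returns $x^o$ if the restricted isometry constant satisfies $\delta_{2s}(A)\le0.4404$ and $\alpha\ge10\|x^o\|_\infty$ [2].

Yuan, Ling, Yin and Ribeiro [1] introduced the decentralized linearized Bregman algorithm (DLB) for (1). Assuming bounded residuals, they prove linear convergence to a neighborhood of the solution. The radius contains a term proportional to $h/(1-\beta)$, where $h$ is the stepsize and $1-\beta$ is the spectral gap. They also state that noisy data can be handled by stopping when the residual reaches the noise level. A similar neighborhood result for column-partitioned data is given in [3].

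Without noise, all local equations hold at $x^o$. One may therefore hope to choose $h$ independently of the network and pay only a polynomial in $1/(1-\beta)$. Results on other algorithms support this hope. Under restricted curvature conditions, decentralized projected gradient methods solve sparse regression in a number of communication rounds that is nearly linear in $1/(1-\beta)$ [4], [5]. The standard lower bounds are also polynomial in $1/(1-\beta)$. This includes the bound in [6] for distributed dual averaging, of which DLB is a variant, and the black-box bound in [7]. For centralized Bregman and primal-dual iterations, early stopping is justified in [8], [9].

This paper shows that the hope fails for DLB. The instances considered have restricted isometry, local blocks of norm $O(n^{-1/2})$, and nonzero entries comparable to $\alpha$. Put $\chi=\alpha h/(1-\beta)$. For ring networks, fixed $\alpha h\le1/8$ and large $\chi$, Theorem 1 gives such an instance, of polynomial dimension, whose running time and noise amplification are both exponential in $\sqrt\chi$. The algorithm does converge on this instance, and the centralized algorithm solves it quickly. Theorem 2 shows that $\sqrt\chi$ is the correct order of the exponent. Thus the ratio $h/(1-\beta)$ in [1] reflects the behavior of the algorithm itself. We know of no earlier superpolynomial separation between DLB and its centralized form.

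**Notation** $\mathrm{Shrink}(v)$ has entries $\mathrm{sign}(v_l)(|v_l|-1)_+$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. $\delta_{2s}(A)$ is the maximum of $|\|Ax\|^2-1|$ over $2s$-sparse unit vectors. For a family $a=(a_1,\dots,a_n)$ we write $\bar a=\frac1n\sum_ia_i$, $\tilde a_i=a_i-\bar a$ and $\|a\|_\circ^2=\frac1n\sum_i\|a_i\|^2$.

## II. Background of Decentralized Linearized Bregman

Let $W=[w_{ij}]$ be nonnegative and doubly stochastic, with $\beta\triangleq\|W-\frac1n\mathbf 1\mathbf 1^T\|<1$. DLB [1] starts from $v_i(0)=0$ and iterates

$$\begin{aligned}
x_i(k)&=\alpha\,\mathrm{Shrink}(nv_i(k)),\\
u_i(k+1)&=v_i(k)-hA_i^T(A_ix_i(k)-b_i),\\
v_i(k+1)&=\textstyle\sum_jw_{ij}u_j(k+1).
\end{aligned}\tag{2}$$

The case $n=1$, $\beta=0$ is centralized linearized Bregman.

**Definition** Let $\delta\le0.4$, $\Lambda\ge1$ and $0<\mu\le0.1$. An instance is *$(\delta,\Lambda,\mu)$-regular* if $\delta_{2s}(A)\le\delta$, if $n\|A_i\|^2\le\Lambda$ for all $i$, and if $x^o$ has $s$ nonzero entries, all with magnitudes in $[\mu\alpha,\alpha/10]$.

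The noise level is $\epsilon=\|b-Ax^o\|$. The error and the *discrepancy* at iteration $k$ are

$$\mathrm{err}(k)=\Big(\frac1n\sum_i\|x_i(k)-x^o\|^2\Big)^{1/2},\qquad
r(k)=\Big(\sum_i\|A_ix_i(k)-b_i\|^2\Big)^{1/2}+\sqrt\Lambda\,\|\tilde x(k)\|_\circ .$$

Since $n\|A_i\|^2\le\Lambda$ and hence $\|A\|^2\le\Lambda$, the triangle inequality gives

$$\|A\bar x-b\|\le r,\qquad \tfrac1n\textstyle\sum_i\|Ax_i-b\|\le2r. \tag{3}$$

Throughout, $\tau=\alpha h$, $\chi=\tau/(1-\beta)$ and $\kappa=1+\Lambda\chi$. In the construction, the lemmas and all proofs, we multiply $u_i,v_i$ by $n$ and divide $x_i,x^o,b$ by $\alpha$. Then $x_i=\mathrm{Shrink}(v_i)$ and

$$u_i(k+1)=v_i(k)-\tau\sqrt nA_i^Tz_i(k),\qquad z_i\triangleq\sqrt n(A_ix_i-b_i).$$

As in [10], progress is measured by the Bregman distance

$$\mathcal D(v)=\tfrac12\|\mathrm{Shrink}(v)\|^2-v^Tx^o+\|x^o\|_1+\tfrac12\|x^o\|^2,\qquad D(k)=\tfrac1n\textstyle\sum_i\mathcal D(v_i(k)).$$

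**Lemma 1** *Consider a regular instance and $\tau\Lambda\le1$. Then $\frac12\mathrm{err}(k)^2\le D(k)\le\frac3\mu\mathrm{err}(k)^2$ and $D(0)\le\frac2\mu\|x^o\|^2$. Moreover, there are numbers $\Gamma(k)$ such that*

$$D(k+1)\le D(k)-\Gamma(k)+\tau\epsilon^2,\qquad \tau\|z(k)\|_\circ^2\le4\Gamma(k),\qquad \tau r(k)^2\le16\kappa\Gamma(k). \tag{4}$$

Proof: With $x=\mathrm{Shrink}(v)$,
$$\mathcal D(v)=\tfrac12\|x-x^o\|^2+\textstyle\sum_l\big(|x_l^o|-(v_l-x_l)x^o_l\big).$$
Each summand lies in $[0,2|x_l^o|]$. It vanishes unless $x_l^o\ne0$ and $x_lx^o_l\le0$, in which case $|x_l-x_l^o|\ge|x_l^o|\ge\mu$. This gives the bounds on $D(k)$. The bound on $D(0)$ follows from $\|x^o\|_1\le\|x^o\|^2/\mu$.

The function $\mathcal D$ is convex, with 1-Lipschitz gradient $\mathrm{Shrink}(v)-x^o$. Put $\varepsilon_i=\sqrt n(b_i-A_ix^o)$, so that $\|\varepsilon\|_\circ=\epsilon$. Then
$$\mathcal D(u_i(k+1))-\mathcal D(v_i(k))\le-\tau z_i^T(z_i+\varepsilon_i)+\tfrac\tau2\|z_i\|^2\le-\tfrac\tau4\|z_i\|^2+\tau\|\varepsilon_i\|^2 .$$
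Let $x'_j=\mathrm{Shrink}(u_j(k+1))$. Convexity and smoothness also give
$$\textstyle\sum_jw_{ij}\mathcal D(u_j(k+1))-\mathcal D(v_i(k+1))\ge\frac12\sum_jw_{ij}\|x_j'-x_i(k+1)\|^2 .$$
Averaged over $i$, the right side is at least $\frac12(\|x'\|_\circ^2-\|Wx'\|_\circ^2)\ge\frac{1-\beta}2\|\tilde x'\|_\circ^2$. So the first two inequalities in (4) hold with $\Gamma=\frac\tau4\|z\|_\circ^2+\frac{1-\beta}2\|\tilde x'\|_\circ^2$.

Finally, $\|x-x'\|_\circ\le\tau\sqrt\Lambda\|z\|_\circ$, so $r\le2\|z\|_\circ+\sqrt\Lambda\|\tilde x'\|_\circ$. Cauchy–Schwarz yields $\tau r^2\le(16+2\Lambda\chi)\Gamma$. ■

## III. A Hard Instance

Call $W$ a *ring matrix* if $n\ge3$ and both $(\cos\frac{2\pi i}n)_i$ and $(\sin\frac{2\pi i}n)_i$ are eigenvectors with eigenvalue $\beta$. One example is the cycle on $n\ge4$ agents with all weights $1/3$, for which $1-\beta=\Theta(n^{-2})$. Another is the cycle on $n\ge3$ agents with any common edge weight in $(0,1/4]$.

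Fix a ring matrix and $\tau\le1/8$. Fix also $c\le\min\{1/200,\delta^2/9\}$ with $1/c$ a positive integer, and assume $\chi\ge c^{-16}$. Set

$$\mu=c^{12},\qquad K=\lceil\sqrt{\mu\chi}\rceil,\qquad s=2nc^{-9},\qquad\omega=c\mu/K^2 .$$

For $m=1,\dots,K$ set

$$M_m=\max\{K,\lceil K^22^{-m}\rceil\},\quad\rho_m=c2^{-m},\quad\sigma_m=\rho_m/\sqrt{M_m},\quad\theta_m=cM_m/K^2 .$$

These choices give

$$K\ge c^{-2},\quad\beta\ge\tfrac12,\quad\tfrac c2\le\chi\omega\le c,\quad\textstyle\sum_mM_m\le2K^2,\quad\sum_m\theta_m\le2c,\quad\sigma_m\le c/K. \tag{5}$$

Each agent has $K+2$ *core rows*, with unit vectors $\mathbf e_*,\mathbf e_0,\mathbf e_1,\dots,\mathbf e_K$. The columns are divided into the groups below. Group $g$ has $M_gs$ columns, so $p\le3K^2s$.

| group $g$ | $M_g$ | $a_g$ | $\phi_g$ |
|---|---|---|---|
| signal S | $1$ | $\mathbf e_*+\frac cK\mathbf e_0+\sum_m\theta_m\sigma_m\mathbf e_m$ | $0$ |
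| brake B | $c^9$ | $0$ | $c^{-4}\mathbf e_*$ |
| lever L | $c^{-2}$ | $c\,\mathbf e_*+\frac1K\mathbf e_0$ | $0$ |
| ratchet $m$ | $M_m$ | $\sigma_m\mathbf e_m-\frac1{2K}\mathbf e_0$ | $M_m^{-1/2}\mathbf e_m$ |

The vector $x^o$ equals $\mu$ on group S and zero elsewhere. Every column has a label $l\in\mathbb Z_{2n}$, and within each group all labels are equally frequent. Let $\psi_{il}=\cos\frac{\pi(l-2i)}n$. In agent $i$'s core matrix $C_i$, a column of group $g$ with label $l$ is

$$s^{-1/2}(a_g+\psi_{il}\phi_g).$$

For a uniformly random label, the law of $\psi=\psi_{il}$ does not depend on $i$. It is symmetric, and $\mathbb E\psi^2=\frac12$.

To obtain restricted isometry we add further rows. Let $N_i$ be block diagonal, with one block for each group:

- On S, the block is $I-J$, where $J=\frac1s\mathbf 1\mathbf 1^T$.
- On L and on each ratchet, the block is $I-\Pi_i$. Here $\Pi_i$ replaces an entry with label $l$ by the mean of the group's entries with label $4i-l$. This operator is symmetric and has norm 1.
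- On B, the block is diagonal, with entry $\mathbf 1\{|\psi_{il}|\le\frac56\}/\gamma_l$ at label $l$. Here $\gamma_l$ is the fraction of agents with $|\psi_{il}|\le\frac56$.

Since $\frac1n\sum_i\psi_{il}^2=\frac12$, Markov's inequality gives $\gamma_l\ge0.28$. Hence $0\preceq N_i\preceq4I$. Define

$$A_i=n^{-1/2}\,[\,C_i;\ N_i^{1/2};\ 0\,].$$

The last row is zero and is used only to carry noise.

The mechanism is as follows. The entries of a ratchet column vary in sign around the ring, so moving the ratchet's dual variable makes the agents disagree. Below the threshold, Shrink hides this disagreement. Above the threshold, the disagreement resists the motion. A ratchet therefore advances freely but retreats about $\chi$ times more slowly.

The ratchets engage at times that grow by a factor of about four. Through the lever, each one keeps the signal entries below threshold until the next one engages. The brake covers the period before the first. A typical stage uses up a fraction $O(1/K)$ of the available room, so all $K$ stages fit.

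## IV. Lower Bound Analysis

We first check that the instance is regular, reduce (2) to a small system, and isolate the ratchet property.

**Lemma 2** *The instance of Section III is $(\delta,8,\mu)$-regular.*

Proof: We have $C_iC_i^T=\sum_gM_g(a_ga_g^T+\frac12\phi_g\phi_g^T)$. The terms in $\phi_g$ form a diagonal matrix of norm $\frac12$. By (5), the signal, lever and ratchet groups contribute at most $1+c^2$, $1+c^2$ and $\frac12+c^2$ to $\sum_gM_g\|a_g\|^2$. So $\|C_i\|^2\le4$ and $n\|A_i\|^2\le8$.

Let $x$ be a $2s$-sparse unit vector, so that $\|x\|_1^2\le2s$. The brake blocks of $N_i$ average to $I$. A congruence $4i\equiv l+l'\pmod{2n}$ holds for at most two agents. Hence, on group $g$, the entries of $\frac1n\sum_i\Pi_i$ lie between $0$ and $4/(M_gs)\le4c^2/s$. Therefore

$$\Big|\tfrac1n\textstyle\sum_ix^TN_ix-1+\|Jx_{\rm S}\|^2\Big|\le8c^2 .$$

Subtract $s^{-1/2}\mathbf e_*$ from the signal columns of $C_i$. Every column outside B then has norm at most $2c/\sqrt s$, and the block B has Frobenius norm at most $\sqrt c$. So $C_ix$ is within $2\sqrt2c+\sqrt c\le1.25\sqrt c$ of $s^{-1/2}(\mathbf 1^Tx_{\rm S})\mathbf e_*$, which has norm $\|Jx_{\rm S}\|\le1$. Adding the two parts,
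$$|\|Ax\|^2-1|\le2.5\sqrt c+1.6c+8c^2\le3\sqrt c\le\delta.\qquad■$$

**Definition** A state is *reduced* if there are $y\in\mathbb R^{K+2}$ and scalars $\eta_g$, with $\eta_{\rm S}=\eta_{\rm L}=0$, such that for all $i$ the entries of $v_i$ with group $g$ and label $l$ equal

$$\zeta_g+\eta_g\psi_{il},\qquad\zeta_g\triangleq a_g^Ty .$$

For such a state put

$$G_g=\mathbb E\,\mathrm{Shrink}(\zeta_g+\eta_g\psi),\qquad F_g=\mathbb E\,\psi\,\mathrm{Shrink}(\zeta_g+\eta_g\psi),$$
$$f=\textstyle\sum_gM_g(G_ga_g+F_g\phi_g)-\mu a_{\rm S}.$$

A superscript $+$ denotes the value at the next iteration.

**Lemma 3** *Let $b=Ax^o$. If the state is reduced and $|\eta_{\rm B}|\le\frac65$, then $\|z\|_\circ^2=s\|f\|^2$, and the next state is reduced, with*

$$y^+=y-\tau f,\qquad\eta_g^+=\beta(\eta_g-\tau\phi_g^Tf). \tag{6}$$

Proof: The vector $x_i-x^o$ is constant on S. On L and on each ratchet it is a function of $\psi_{il}=\psi_{i,4i-l}$. On B it vanishes wherever $|\psi_{il}|\le\frac56$. Hence $N_i(x_i-x^o)=0$.

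Also $C_i(x_i-x^o)=\sqrt sf$ for every $i$. The descent step thus subtracts $\tau(a_g+\psi_{il}\phi_g)^Tf$ from each entry. The averaging step preserves constants and multiplies $(\psi_{il})_i$ by $\beta$. ■

**Lemma 4** *Let $0<\rho\le\frac18$, $P>0$ and $\Phi(d,\eta)=\mathbb E(\rho+\psi)(d+\eta\psi)_+$. Then:*

1. *$\mathbb E\,\psi(d+\eta\psi)_+$ lies between $0$ and $\eta$. In particular, $\Phi(d,\eta)\ge0$ for $\eta\ge0$.*
2. *The map $\eta\mapsto\eta-\tau\Phi(d,\eta)$ is nondecreasing.*
3. *$\Phi(d,-8\rho P)\le0$ for all $d\le P$.*

Proof: Since $\mathbb E\psi=0$, the first quantity is the mean of $\psi[(d+\eta\psi)_+-d_+]$. Every value of this variable lies between $0$ and $\eta$. The second claim holds because $\Phi$ is 2-Lipschitz in $\eta$.

Now let $\eta=-8\rho P$, and suppose first that $0\le d\le P$. The labels with $\psi<0$ contribute $\eta/4=-2\rho P$ to the mean above, and the others contribute at most $0$. Also $\rho\,\mathbb E(d+\eta\psi)_+\le2\rho P$. So $\Phi\le0$.

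If $d<0$, only labels with $\psi<0$ contribute to $\Phi$. Chebyshev's sum inequality and $\mathbb E|\psi|\ge\frac12$ give
$$\Phi=\tfrac12\mathbb E\big[(\rho-|\psi|)(d+|\eta\psi|)_+\big]\le\tfrac12(\rho-\mathbb E|\psi|)\,\mathbb E(d+|\eta\psi|)_+\le0.\qquad■$$

**Theorem 1** *For every $\delta\in(0,0.4]$ there are positive constants $\mu,c_1,\chi_0$ with the following property. Let $W$ be a ring matrix, and let $\alpha h\le1/8$ and $\chi\ge\chi_0$. Then there is a $(\delta,8,\mu)$-regular instance with $s=O_\delta(n)$ and $p=O_\delta(n\chi)$ on which DLB behaves as follows.*

*(a) If $b=Ax^o$, every $x_i(k)$ vanishes on the support of $x^o$ for all $k\le e^{c_1\sqrt\chi}/(\alpha h)$. In particular, $\|x_i(k)-x^o\|\ge\|x^o\|$ for these $k$.*

*(b) For every $\epsilon\ge e^{-c_1\sqrt\chi}\|x^o\|$ there are data $b$ with noise level $\epsilon$ and an iteration $k'$ such that*

$$r(k')\le1.01\epsilon\quad\text{and}\quad\max_i\|Ax_i(k')-b\|\le1.01\epsilon,$$

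*although $\|x_i(k)-x^o\|\ge\|x^o\|$ for all $i$ and all $k\le k'$.*

Proof: Use the instance of Section III, with $b=Ax^o$ until Step 5. Let $k^*\le\infty$ be the first iteration at which some $x_i$ has a nonzero entry in S. For a reduced state write

$$t=y_*,\qquad\lambda=y_0/K,\qquad\xi_m=\sigma_my_m,\qquad X=c^{-2}G_{\rm L}.$$

Then

$$\zeta_{\rm S}=t+c\lambda+\textstyle\sum_m\theta_m\xi_m,\qquad\zeta_{\rm L}=ct+\lambda,\qquad\zeta_m=\xi_m-\lambda/2 .$$

Before $k^*$ we have $|\zeta_{\rm S}|\le1$ and $G_{\rm S}=0$, so (6) reads

$$t^+=t+\tau(\mu-cX-c^5F_{\rm B}),\qquad\eta_{\rm B}^+=\beta\big(\eta_{\rm B}+c^{-4}(t^+-t)\big), \tag{7a}$$

$$\lambda^+=\lambda+\tau\omega+\tau K^{-2}\big(\tfrac12\textstyle\sum_mM_mG_m-X\big), \tag{7b}$$

$$\xi_m^+=\xi_m+\tau\rho_m(\rho_m\omega-\rho_mG_m-F_m),\qquad\eta_m^+=\beta\big(\eta_m+(\xi_m^+-\xi_m)/\rho_m\big). \tag{7c}$$

Let $P_m=8c^5/M_m$. Steps 1 and 2 show by induction that, for $k\le k^*$, the state is reduced and

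$$|\eta_{\rm B}|\le\tfrac65,\qquad\lambda,\xi_m\ge0,\qquad\zeta_m\le1+P_m,\qquad-8\rho_mP_m\le\eta_m\le c\rho_m. \tag{8}$$

This holds at $k=0$. Note that (8) implies $|\eta_m|\le c\rho_m$.

*Step 1: Bounding the state at a time $k<k^*$ where (8) holds.*

By Lemma 1, $D(k)\le D(0)$, which reads
$$\tfrac12\textstyle\sum_gM_g\,\mathbb E\,\mathrm{Shrink}(\zeta_g+\eta_g\psi)^2\le\mu\zeta_{\rm S}\le\mu .$$
Hence $\zeta_{\rm S}\ge0$ and $\zeta_{\rm L}\le1+2c^7$.

By (8), $\xi_m\le1.1+\lambda/2$, so $\zeta_{\rm S}\ge0$ gives $-t\le2c\lambda+2.2c$. Substituting this into $\lambda\le1+2c^7-ct$ yields

$$\lambda\le1.1,\qquad\xi_m<2,\qquad-5c\le t\le1. \tag{9}$$

It follows that $\zeta_{\rm L}>-1$ and $\zeta_m-|\eta_m|>-1$. Thus $0\le X\le2c^5$, and on ratchet $m$ we have $\mathrm{Shrink}(\zeta_m+\eta_m\psi)=(\zeta_m-1+\eta_m\psi)_+$. So Lemma 4 applies with $\rho=\rho_m$, $P=P_m$ and $d=\zeta_m-1$, and $\rho_mG_m+F_m=\Phi(d,\eta_m)$. Call ratchet $m$ *engaged* if $\zeta_m+|\eta_m|>1$. If it is not engaged, then $G_m=F_m=0$.

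Lemmas 1 and 3 also give $\tau s\|f\|^2\le4D(0)\le8s\mu$. Since $\tau\le1/8$,

$$\|y^+-y\|\le c^6. \tag{10}$$

*Step 2: Propagating (8).*

The next state is reduced by Lemma 3. We check the four conditions in turn.

At least a seventh of the labels have $|\psi|\ge\cos\frac\pi7>0.9$, so $F_{\rm B}\ge\frac1{100}$ when $\eta_{\rm B}=\frac65$. The map $\eta_{\rm B}\mapsto\eta_{\rm B}-\tau cF_{\rm B}$ is odd and nondecreasing. Therefore (7a) gives
$$|\eta^+_{\rm B}|\le\tfrac65-\tfrac{\tau c}{100}+\tau c^{-4}|\mu-cX|\le\tfrac65-\tfrac{\tau c}{100}+2\tau c^2\le\tfrac65 .$$

The variable $\lambda$ can decrease only if $X>0$, and then $\lambda>1-c$. The variable $\xi_m$ can decrease only if ratchet $m$ is engaged, and then $\xi_m>\frac12$. By (10), both stay nonnegative.

Let $d=\zeta_m-1$. Jensen's inequality gives $G_m\ge d$, the other ratchets have $G_{m'}\ge0$, and Lemma 4 gives $-F_m\le8\rho_mP_m$. By (7b), (7c) and $\rho_m^2\le c^2M_m/K^2$,

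$$\begin{aligned}
d^+&\le d+\tau\rho_m^2(\omega+8P_m)-\tfrac12\tau\omega-\tau K^{-2}\big(\tfrac14M_md-c^5\big)\\
&\le d-\tau K^{-2}\big(\tfrac14M_md-c^5-64c^7\big).
\end{aligned}$$

The last expression increases with $d$, and at $d=P_m$ it is at most $P_m$.

Finally, $\eta_m^+=\beta(\eta_m-\tau\Phi(d,\eta_m)+\tau\omega\rho_m)$. By Lemma 4 it suffices to check the endpoints of the interval in (8). The lower endpoint maps to at least $-8\beta\rho_mP_m$. Since $\tau\omega\le(1-\beta)c$, the upper endpoint maps to at most $\beta(2-\beta)c\rho_m\le c\rho_m$. This completes the induction.

*Step 3: Bounding $\lambda$ while the brake holds.*

In this step and in the induction of Step 4, only times smaller than $k^*$ are considered. Define
$$T_0=\lceil2/(\tau\omega)\rceil,\qquad T_m=\lceil2/(\tau\omega\rho_m^2)\rceil\quad(1\le m\le K).$$
By (5), $(1-\beta)T_m\le6/(c\rho_m^2)$ for $m\ge1$. Summing the second equation of (7c) gives, for $j\le k$,

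$$\xi_m(k)-\xi_m(j)=\rho_m\Big[\eta_m(k)-\eta_m(j)+\frac{1-\beta}\beta\sum_{j<j'\le k}\eta_m(j')\Big]. \tag{11}$$

By (7a), the same identity holds with $t,\eta_{\rm B},c^4$ in place of $\xi_m,\eta_m,\rho_m$. For $k\le T_1$ it gives
$$t(k)\le\tfrac65c^4(1+48c^{-3})\le60c .$$

Consequently, whenever $k\le T_1$ and $\lambda\le1-60c^2$, we have $X=0$, and $\lambda$ grows by at least $\tau\omega$. So $\lambda$ exceeds $1-60c^2$ by time $T_0$. By (10),

$$\lambda(k)\ge1-61c^2\qquad\text{for }T_0\le k\le T_1. \tag{12}$$

*Step 4: Bounding $\lambda$ while the ratchets hold.*

Let $1\le m<K$ and $T_m<k^*$, and suppose that $\lambda\ge\ell$ on $[T_0,T_m]$. Up to the first time $j$ at which ratchet $m$ is engaged, we have $\xi_m(k)=\tau\omega\rho_m^2k$. Since $\xi_m<2$ by (9), such a time exists and $j<T_m$. Since $\xi_m(j)>\frac12$, also $j\ge T_0$. Hence
$$\xi_m(j)\ge1+\ell/2-c\rho_m .$$

For $j\le k\le T_{m+1}$, (8) and (11) give

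$$\xi_m(k)\ge\xi_m(j)-2c\rho_m^2-16(1-\beta)T_{m+1}\rho_m^2P_m\ge\xi_m(j)-2c\rho_m^2-384P_m/c .$$

Using $\lambda=2(\xi_m-\zeta_m)$, $\zeta_m\le1+P_m$ and $P_m\le8c^5/K$, we obtain

$$\lambda(k)\ge\ell-2c\rho_m-4c\rho_m^2-6160c^4/K\ge\ell-3c^22^{-m}-c^2/K .$$

Start from (12) and add these losses over $m$. The result is $\lambda\ge1-65c^2$ on $[T_0,T_K]$. Since $ct+\lambda\le1+2c^7$, we have $t\le66c\le\frac13$ there. Together with Step 3 and (9), this shows that $0\le\zeta_{\rm S}(k)\le\frac12$ for all $k\le T_K$ with $k<k^*$.

By (10), one iteration changes $\zeta_{\rm S}$ by at most $2c^6$, whereas $|\zeta_{\rm S}(k^*)|>1$. Therefore

$$k^*>T_K\ge4^K/\tau .$$

As $K\ge c^6\sqrt\chi$, part (a) follows with $c_1=c^6/2$.

*Step 5: Bounding the discrepancy.*

By Lemma 1, $\tau\sum_kr(k)^2\le32\kappa\|x^o\|^2/\mu$, where $\kappa=1+8\chi$. If $\chi_0$ is large enough, some $k'\le T_K$ therefore satisfies
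$$r(k')\le\sqrt{32\kappa/\mu}\;2^{-K}\|x^o\|\le0.01\,e^{-c_1\sqrt\chi}\|x^o\|\le0.01\epsilon .$$

Shifting all labels by 2 carries $A_i^TA_i$ to $A_{i+1}^TA_{i+1}$ and $x_i$ to $x_{i+1}$, and it fixes $A^TA$ and $x^o$. So $\|A(x_i(k')-x^o)\|$ does not depend on $i$. By (3), it is at most $0.02\epsilon$.

Now set the measurement in the zero row of $A_1$ to $\epsilon$. The iterates are unchanged, $r$ grows by at most $\epsilon$, and each squared residual $\|Ax_i-b\|^2$ grows by $\epsilon^2$. This proves (b). ■

**Remark** The constants are very poor, and we have not tried to optimize them. The theorem concerns the worst case with a fixed stepsize. It makes no claim about the random matrices, decreasing stepsizes or acceleration used in the experiments of [1]. To meet the customary choice $\alpha=10\|x^o\|_\infty$ with equality, append one separately measured entry of size $\alpha/10$. The other coordinates evolve as before.

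**Remark** The matrix $A$ above is tall. For large $n$, a trace count shows that restricted isometry and $\Lambda=8$ force this. A wide example is obtained by giving agent 1 a decoupled $p'/4\times p'$ block on which $x^o$ is zero. For large $p'$, a normalized Gaussian block has norm at most 4 and $\delta_{2s}\le\delta$ with positive probability [11, Ch. 9]. The run is unchanged, $A$ has at most half as many rows as columns, and $\Lambda=16n$. With the correspondingly smaller step $\alpha h=1/(16n)$, the cycle with weights $1/3$ still needs $e^{\Omega(\sqrt n)}$ iterations.

## V. Convergence Analysis

We now show that the exponent in Theorem 1 has the correct order. The proof compares the growth of the accumulated step length with the decay of $D$. This idea is borrowed from DeVore and Temlyakov's analysis of the pure greedy algorithm [12].

We use the following form of [11, Theorem 6.13], with the constants given by its proof. If $\delta_{2s}(A)\le0.4$, then for every vector $e$ and every set $U$ of $s$ indices,

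$$\|e_U\|\le\frac{\|e_{U^c}\|_1}{2\sqrt s}+\frac32\|Ae\|. \tag{13}$$

**Lemma 5** *For a regular instance, any $v$, and $e=\mathrm{Shrink}(v)-x^o$,*
$$0.4\sqrt s\,\|e\|\le v^Te+3\sqrt s\,\|Ae\| .$$

Proof: Let $U$ index the $s$ largest entries of $e$ in magnitude. Put $a=\|e_U\|$ and $d=\|e_{U^c}\|_1/\sqrt s$. Off the support of $x^o$ we have $v_le_l\ge|e_l|$, and on it we have $v_le_l\ge-1.1|e_l|$. By (13),
$$v^Te\ge\sqrt s(d-1.1a)\ge\sqrt s(0.45d-1.65\|Ae\|).$$
Also $\|e\|^2\le a^2+ad$, so $\|e\|\le a+d/2\le d+1.5\|Ae\|$. Combining the two bounds proves the claim. ■

**Theorem 2** *Consider DLB on any network with $\beta<1$, for a $(\delta,\Lambda,\mu)$-regular instance with noise level $\epsilon$. Assume $\alpha h\Lambda\le1$. Let $k_\epsilon\le\infty$ be the first $k$ with $r(k)\le6\sqrt\kappa\,\epsilon$, and let $Q=\exp(C\sqrt{\kappa/\mu})$ for a suitable absolute constant $C$. Then*

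$$\mathrm{err}(k)\le\frac2{\sqrt\mu}\,e^{-\alpha hk/Q}\,\|x^o\|\qquad\text{for }k\le k_\epsilon. \tag{14}$$

*If $\epsilon=0$, then (14) holds for all $k$. If $\epsilon>0$, then $k_\epsilon$ is finite and $\mathrm{err}(k_\epsilon)\le Q\epsilon$.*

Proof: Let $R(k)=\sqrt s+\tau\sum_{j<k}\|z(j)\|_\circ$ and $e_i=x_i-x^o$.

*Step 1: Bounding the error by the discrepancy.*

Averaging preserves the mean, so $\bar v(k)=A^Ty$ with blocks $y_i=-\frac\tau{\sqrt n}\sum_{j<k}z_i(j)$. Thus $\|y\|\le R-\sqrt s$. Since $\|W\|\le1$, also $\|\tilde v\|_\circ\le\sqrt\Lambda(R-\sqrt s)$. By (3),
$$\tfrac1n\textstyle\sum_iv_i^Te_i=y^TA\bar e+\frac1n\sum_i\tilde v_i^T\tilde x_i\le(R-\sqrt s)(2r+\epsilon),$$
and $\frac1n\sum_i\|Ae_i\|\le2r+\epsilon$. Averaging Lemma 5 over the agents gives $\sqrt s\|\bar e\|\le15R(r+\epsilon)$. Since $\mathrm{err}\le\|\bar e\|+r$,

$$\sqrt s\;\mathrm{err}(k)\le16R(k)\,(r(k)+\epsilon). \tag{15}$$

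*Step 2: Bounding $R$.*

Let $k<k_\epsilon$ and $\Delta=D(k)-D(k+1)$. By (4), $\tau\epsilon^2\le\tau r^2/(36\kappa)\le\Gamma/2$. Hence $\Delta\ge\Gamma/2>0$, and

$$\tau r^2\le32\kappa\Delta,\qquad\tau\|z\|_\circ\,r\le16\sqrt\kappa\,\Delta. \tag{16}$$

Lemma 1, (15) and $\epsilon\le r$ give $\sqrt{s\mu D}\le56Rr$. Therefore

$$\log\frac{R(k+1)}{R(k)}\le\frac{\tau\|z\|_\circ\,r}{Rr}\le896\sqrt{\frac\kappa{s\mu}}\cdot\frac{D(k)-D(k+1)}{\sqrt{D(k)}} .$$

The last fractions sum to at most $2\sqrt{D(0)}\le\frac23\sqrt s$. So for $k\le k_\epsilon$,
$$R(k)\le Q_0\sqrt s,\qquad Q_0\triangleq\exp(600\sqrt{\kappa/\mu}).$$

*Step 3: Bounding $D$.*

For $k<k_\epsilon$, Step 2 gives $\Delta\ge\tau\mu D/(32\cdot56^2\kappa Q_0^2)$. This is at least $2\tau D/Q$ if $C$ is large, and (14) follows from Lemma 1.

If $\epsilon=0$ and $k_\epsilon$ is finite, then $D(k_\epsilon)=0$ by (15), and $D$ remains zero. If $\epsilon>0$, then (16) gives $\Delta\ge\tau\epsilon^2$ before $k_\epsilon$, so $k_\epsilon$ is finite. Finally, (15) yields $\mathrm{err}(k_\epsilon)\le16Q_0(6\sqrt\kappa+1)\epsilon\le Q\epsilon$. ■

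**Remark** Fix $\delta$, take $\mu$ from Theorem 1, and let $W$ be a ring matrix and $\alpha h\le1/8$. Let $N$ be the worst-case number of iterations needed to reach $\mathrm{err}\le\frac12\|x^o\|$ on noiseless $(\delta,8,\mu)$-regular instances. The instance $A_i=I/\sqrt n$ shows that $N\ge10/(\alpha h)$, which covers the range $\chi<\chi_0$. Together with Theorems 1 and 2, this gives

$$N=\frac1{\alpha h}\exp\Big(\Theta\Big(1+\sqrt{\frac{\alpha h}{1-\beta}}\Big)\Big).$$

The best fixed stepsize in this range therefore has $\alpha h=\Theta(1-\beta)$, and it gives $N=\Theta(1/(1-\beta))$. On the cycle with weights $1/3$ this is $\Theta(n^2)$, whereas $\alpha h=1/8$ gives $e^{\Theta(n)}$. By Theorem 2 with one agent, the centralized algorithm with $\alpha h=1/8$ needs $O(1)$ iterations on all of these instances, and its noise amplification is $O(1)$.

We have not determined the sharp dependence on $\mu$ and $\Lambda$, or the worst case on networks other than rings.
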